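# A Short Proof of the Kuno–Ishihama Convergence Theorems for the Conical Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno and Ishihama studied the conical algorithm for a concave function with bounded level sets on a polytope. They proved that the gap between the valid cut and the level set, measured in the subdivision direction, vanishes along a subsequence of any nested sequence of cones, provided each cone is split within the smallest face containing the solution of its linear program. From this they deduced the convergence of ω-bisection for strictly concave functions. We give a short proof of both results under the same assumptions, without duality. The proof also shows that the gap vanishes along the whole sequence, and bounds the number of steps at which it exceeds a given threshold.

**Key words:** Global optimization, concave minimization, conical algorithm, ω-subdivision, ω-bisection.

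## 1 Introduction

Minimizing a concave function over a polytope is a basic problem of global optimization, and the conical algorithm of Tuy [10] is one of the oldest methods for it. The algorithm covers the polytope with cones and tests each cone by a linear program. Under *ω-subdivision*, a cone that fails the test is split along the solution $\boldsymbol\omega$ of that program. Tuy [11] obtained convergence under a nonsingularity hypothesis on the cones. Unconditional proofs were found by Locatelli [9] and by Jaumard and Meyer [3], who also published a simplified version [2]. The idea of Jaumard and Meyer is to accompany each cut with a second hyperplane that supports the whole polytope.

Kuno and Ishihama [7] went beyond ω-subdivision. Their central result, Theorem 4.1 of [7], allows any subdivision direction in the smallest face of the cone that contains $\boldsymbol\omega$. They applied it to a new rule, *ω-bisection*, and proved its convergence for strictly concave functions in their Theorem 5.4 and Corollary 5.5. Related results for the simplicial algorithm appear in [5, 6, 8]. The proof in [7] also builds auxiliary hyperplanes, from dual solutions. It bounds their normals, constructs a special subsequence of cones, and applies the bounded convergence principle of [1]. The passage to ω-bisection takes three more lemmas.

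In this paper, we prove these results with no auxiliary hyperplanes and no special subsequence. Each subdivision replaces one generator of the cone, and we compare two steps that replace the generator *in the same position*. The gap at the later step turns out to be at most a constant times the distance between the two new generators. A bounded set cannot contain infinitely many well-separated points, so the gap tends to zero.

Some ingredients have precedents. Lemma 3.2 below is a primal counterpart of the bounds on the auxiliary hyperplanes in [7], an approach that goes back to [2, 3]. The monotonicity of the optimal values is in [7]. Concluding from the separation of points in a bounded set is the classical argument for cutting-plane methods [4]. Our contribution is the direct proof of Lemma 3.2, the comparison of steps in the same position, and the single estimate (12) that handles ω-bisection. No result of the papers above is used in the proofs.

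Section 2 fixes the setting, and Section 3 proves two inequalities for the cuts. Section 4 contains the main theorem and its application to ω-subdivision. Section 5 treats ω-bisection and the complete algorithm, and Section 6 compares the proof with that of [7].

## 2 The feasibility problem and its conical subdivision

We work in the setting of [7]. Let $f$ be a concave function on a convex set $S\subset\mathbb R^n$, let $D$ be a polytope in the interior of $S$, and write $C(\alpha)=\{\mathbf x\in S\mid f(\mathbf x)\ge\alpha\}$. Given $\alpha$ and a tolerance $\varepsilon\ge0$, put $\gamma=\alpha-\varepsilon$. The algorithm addresses the problem

$$\text{(DC)}:\quad\text{exhibit a point of } D\setminus C(\alpha),\ \text{ or certify that } D\subset C(\gamma).$$

We assume that $C(\gamma)$ is bounded and that the origin is a nondegenerate vertex of $D$ with $f(\mathbf 0)>\gamma$. Thus $D=M\cap\Lambda$, where $\Lambda$ is a cone spanned by $n$ linearly independent vectors and $M$ is a polyhedron with $\mathbf 0$ in its interior.

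Let $C$ be the closure of $C(\gamma)$. Since $f$ is continuous on the interior of $S$, the compact convex set $C$ has $\mathbf 0$ in its interior, and

$$f\ge\gamma\ \text{ on } D\cap C,\qquad f=\gamma\ \text{ on } D\cap\partial C. \tag{1}$$

The ray through a vector $\mathbf u\neq\mathbf 0$ meets $\partial C$ in exactly one point, the *γ-extension* $\mathrm{ext}(\mathbf u)$, and it meets $C$ in the segment $[\mathbf 0,\mathrm{ext}(\mathbf u)]$. Fix $\rho,R>0$ such that $M$ contains the closed Euclidean ball of radius $\rho$ about $\mathbf 0$, and $C$ lies in the ball of radius $R$ about $\mathbf 0$.

### BOUNDING AND BRANCHING

Every cone in the algorithm, including $\Lambda$, is represented as $\mathrm{con}(\mathbf Q)=\{\mathbf Q\boldsymbol\lambda\mid\boldsymbol\lambda\ge\mathbf 0\}$, where $\mathbf Q$ is an invertible matrix with columns $\mathbf q_1,\dots,\mathbf q_n\in\partial C$. Let $h$ be the linear function equal to $1$ at every column. The halfspace $h\le1$ is the *γ-valid cut*. By the convexity of $C$,

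$$\mathbf x\in\mathrm{con}(\mathbf Q),\quad h(\mathbf x)\le1\quad\Longrightarrow\quad\mathbf x\in C. \tag{2}$$

The bounding step finds an optimal solution $\boldsymbol\omega$ and the optimal value $\zeta$ of

$$\left|\begin{array}{ll}\text{maximize}&h(\mathbf x)\\ \text{subject to}&\mathbf x\in M\cap\mathrm{con}(\mathbf Q).\end{array}\right. \tag{3}$$

Any optimal solution may be used. If $\zeta\le1$, then $D\cap\mathrm{con}(\mathbf Q)\subset C(\gamma)$ by (1) and (2), and the cone is discarded. If $f(\boldsymbol\omega)<\alpha$, then $\boldsymbol\omega$ solves (DC).

Otherwise the cone is subdivided along some nonzero $\mathbf u=\mathbf Q\boldsymbol\lambda'$ with $\boldsymbol\lambda'\ge\mathbf 0$. For each $j$ with $\lambda'_j>0$, a *child* of $\mathbf Q$ is formed by replacing the $j$th column with $\mathrm{ext}(\mathbf u)$. The children are invertible, and their cones cover $\mathrm{con}(\mathbf Q)$.

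## 3 Two inequalities for the cuts

Consider a nested sequence of cones

$$\Lambda=\Lambda_1\supset\Lambda_2\supset\cdots,\qquad\Lambda_k=\mathrm{con}(\mathbf Q_k), \tag{4}$$

in which $\Lambda_{k+1}$ comes from subdividing $\Lambda_k$ along $\mathbf u^k$. Let $\mathbf q^k_j$, $h_k$, $\boldsymbol\omega^k$ and $\zeta^k$ denote the objects of Section 2 for $\mathbf Q_k$. Write

$$\boldsymbol\omega^k=\mathbf Q_k\boldsymbol\lambda^k,\qquad J_k=\{j\mid\lambda^k_j>0\}.$$

The columns $\mathbf q^k_j$ with $j\in J_k$ span the smallest face $\Lambda_k^+$ of $\Lambda_k$ containing $\boldsymbol\omega^k$.

Step $k$ replaces one column, whose index we call $j_k$, with $\mathbf v^k=\mathrm{ext}(\mathbf u^k)$. The ray through $\mathbf u^k$ crosses the hyperplane $h_k=1$ at a point $\mathbf y^k$, which lies in $C$ by (2). Hence

$$\mathbf v^k=h_k(\mathbf v^k)\,\mathbf y^k,\qquad h_k(\mathbf v^k)\ge1. \tag{5}$$

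**Lemma 3.1.** *If $k\le\ell$, then $h_\ell\le h_k$ on $\Lambda_\ell$. In particular, $\zeta^\ell\le\zeta^1$.*

*Proof.* At each column of $\mathbf Q_{k+1}$ we have $h_{k+1}=1\le h_k$, using (5) for the new column. By linearity, $h_{k+1}\le h_k$ on $\Lambda_{k+1}$, and the first claim follows by induction. Finally, $\zeta^\ell=h_\ell(\boldsymbol\omega^\ell)\le h_1(\boldsymbol\omega^\ell)\le\zeta^1$. □

Put $L=\zeta^1/\rho$. The next lemma is the only step of the main proof that depends on the optimality of $\boldsymbol\omega^k$.

**Lemma 3.2.** *If $j\in J_k$ and $\mathbf x\in\Lambda_k$, then*

$$h_k(\mathbf x)\le1+L\|\mathbf x-\mathbf q^k_j\|. \tag{6}$$

*Proof.* We may assume $\mathbf x\ne\mathbf q^k_j$. The vector $\mathbf d=\rho(\mathbf x-\mathbf q^k_j)/\|\mathbf x-\mathbf q^k_j\|$ belongs to $M$. In the basis formed by the columns of $\mathbf Q_k$, only the $j$th coordinate of $\mathbf d$ can be negative, and the $j$th coordinate of $\boldsymbol\omega^k$ is positive. Therefore $(1-t)\boldsymbol\omega^k+t\mathbf d\in M\cap\Lambda_k$ for small $t>0$. The optimality of $\boldsymbol\omega^k$ gives $h_k(\mathbf d)\le\zeta^k\le\zeta^1$. Since $h_k(\mathbf q^k_j)=1$, this is (6). □

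## 4 The main theorem and ω-subdivision

Theorem 4.1 of [7] asserts (7) below with $\liminf$ in place of $\lim$.

**Theorem 4.1.** *In the setting of Section 2, let (4) be a nested sequence with $\mathbf u^k\in\Lambda_k^+$ for every $k$. Then*

$$\lim_{k\to\infty}\|\mathrm{ext}(\mathbf u^k)-\mathbf y^k\|=0. \tag{7}$$

*More precisely, for each $\tau>0$, at most $n(1+2LR^2/\tau)^n$ indices $k$ satisfy $\|\mathrm{ext}(\mathbf u^k)-\mathbf y^k\|\ge\tau$.*

*Proof.* The hypothesis implies that $j_k\in J_k$ for every $k$. Take two steps $k<\ell$ with $j_k=j_\ell=j$, and let $m$ be the first step after $k$ with $j_m=j$. Then $m\le\ell$, $j\in J_m$ and $\mathbf q^m_j=\mathbf v^k$. Since $\mathbf v^\ell\in\Lambda_\ell\subset\Lambda_m$, Lemmas 3.1 and 3.2 give

$$h_\ell(\mathbf v^\ell)\le h_m(\mathbf v^\ell)\le1+L\|\mathbf v^\ell-\mathbf v^k\|.$$

By (5), it follows that

$$\|\mathbf v^\ell-\mathbf y^\ell\|=\bigl(h_\ell(\mathbf v^\ell)-1\bigr)\|\mathbf y^\ell\|\le LR\,\|\mathbf v^\ell-\mathbf v^k\|. \tag{8}$$

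Thus, for fixed $j$, the points $\mathbf v^k$ with $j_k=j$ and $\|\mathbf v^k-\mathbf y^k\|\ge\tau$ are at mutual distances at least $\sigma=\tau/(LR)$. The open balls of radius $\sigma/2$ about them are disjoint and lie in a ball of radius $R+\sigma/2$. Comparing volumes shows that there are at most $(1+2R/\sigma)^n$ of them. Summing over the $n$ values of $j$ completes the proof. □

To apply the theorem to the algorithm, note that a cone is subdivided only when

$$\zeta^k>1,\qquad f(\boldsymbol\omega^k)\ge\alpha. \tag{9}$$

Let $\boldsymbol\eta^k=\boldsymbol\omega^k/\zeta^k$ be the point where the ray through $\boldsymbol\omega^k$ crosses the hyperplane $h_k=1$. The following lemma serves both subdivision rules.

**Lemma 4.2.** *Suppose that (9) holds for every $k$ and that $\mathrm{dist}(\boldsymbol\eta^k,\partial C)\to0$. Then $\varepsilon=0$ and $\zeta^k\to1$. The sequence $\{\boldsymbol\omega^k\}$ has accumulation points, and each of them, $\boldsymbol\omega^0$, satisfies $\boldsymbol\omega^0\in D$ and $f(\boldsymbol\omega^0)=\gamma=\alpha$.*

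*Proof.* The pairs $(\boldsymbol\omega^k,\zeta^k)$ lie in the compact set $(D\cap C)\times[1,\zeta^1]$. Let $(\boldsymbol\omega^0,\zeta^0)$ be any accumulation point. Then $\boldsymbol\omega^0/\zeta^0\in\partial C$, so the ray through $\boldsymbol\omega^0$ leaves $C$ at that point. As $\boldsymbol\omega^0\in C$, we must have $\zeta^0=1$. Hence $\boldsymbol\omega^0\in D\cap\partial C$, and $f(\boldsymbol\omega^0)=\gamma$ by (1). On the other hand, (9) and continuity give $f(\boldsymbol\omega^0)\ge\alpha$, so $\varepsilon=0$. □

**Corollary 4.3.** *If (9) holds and $\mathbf u^k=\boldsymbol\omega^k$ for every $k$, then the conclusions of Lemma 4.2 hold, and $\{\mathbf y^k\}$ has the same accumulation points as $\{\boldsymbol\omega^k\}$.*

*Proof.* Here $\mathbf y^k=\boldsymbol\eta^k=\boldsymbol\omega^k/\zeta^k$. Theorem 4.1 gives $\mathrm{dist}(\boldsymbol\eta^k,\partial C)\to0$, so Lemma 4.2 applies. The last claim follows from $\zeta^k\to1$. □

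## 5 The algorithm with ω-bisection

For ω-bisection, we assume that

$$f\text{ is strictly concave, and } f=\gamma\text{ on }\Lambda\cap\partial C. \tag{10}$$

The first condition is assumption (24) of [7]. The second says that γ-extensions have value $\gamma$, which [7] takes for granted throughout. It is automatic when $C$ lies in the interior of $S$, for instance when $S=\mathbb R^n$. We use (10) only through one consequence: *no three distinct points of $\Lambda\cap\partial C$ are collinear.*

### THE SUBDIVISION RULE

Under (9), the set $J_k$ has at least two elements, because otherwise $\boldsymbol\omega^k=\zeta^k\mathbf q^k_j$ would lie outside $C$. For distinct $i,j\in J_k$, define

$$\mathbf y^k_{ij}=\frac{\lambda^k_i\mathbf q^k_i+\lambda^k_j\mathbf q^k_j}{\lambda^k_i+\lambda^k_j},\qquad\delta^k_{ij}=\frac{\min\{\lambda^k_i,\lambda^k_j\}}{\lambda^k_i+\lambda^k_j}\,\|\mathbf q^k_i-\mathbf q^k_j\|. \tag{11}$$

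Thus $\delta^k_{ij}$ is the distance from $\mathbf y^k_{ij}$ to the nearer end of the segment $[\mathbf q^k_i,\mathbf q^k_j]$. The ω-bisection rule of [7] picks a pair $\{s,t\}$, depending on $k$, that maximizes $\delta^k_{ij}$, and sets $\mathbf u^k=\mathbf y^k_{st}$. Note that $\mathbf u^k=\mathbf y^k\in\Lambda_k^+$.

**Lemma 5.1.** *Assume (10). If (4) is generated by ω-bisection, then $\mathrm{dist}(\boldsymbol\eta^k,\partial C)\to0$.*

*Proof.* Write $\delta^k=\delta^k_{st}$. We first show that $\delta^k\to0$. If not, there is a subsequence on which $\delta^k$ stays above a positive constant and the triples $(\mathbf q^k_s,\mathbf y^k,\mathbf q^k_t)$ converge. Their limit consists of three distinct collinear points of $\Lambda$. The outer two lie in the closed set $\partial C$, and so does the middle one by Theorem 4.1. This contradicts (10).

Now choose $i$ with $\lambda^k_i$ largest. Since $\zeta^k=\sum_j\lambda^k_j\ge\lambda^k_i+\lambda^k_j$ for each $j\ne i$, we have

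$$\|\boldsymbol\eta^k-\mathbf q^k_i\|\le\sum_{j\in J_k\setminus\{i\}}\frac{\lambda^k_j}{\zeta^k}\,\|\mathbf q^k_j-\mathbf q^k_i\|\le\sum_{j\in J_k\setminus\{i\}}\delta^k_{ij}\le(n-1)\,\delta^k. \tag{12}$$

As $\mathbf q^k_i\in\partial C$, the lemma follows. □

### THE COMPLETE ALGORITHM

With ω-bisection in Step 4, the following procedure is the algorithm conic_ω_bisect of [7]. Initially $\mathscr P=\emptyset$ and $\mathscr T=\{\mathbf Q_1\}$.

1. Solve (3) for each matrix in $\mathscr T$, and add those with $\zeta>1$ to $\mathscr P$.
2. If $\mathscr P=\emptyset$, stop and report $D\subset C(\gamma)$.
3. If $f(\mathbf z)<\alpha$, where $\mathbf z$ is the origin or one of the solutions found in Step 1, stop and return $\mathbf z$.
4. Remove from $\mathscr P$ a matrix with the largest $\zeta$, subdivide its cone, let $\mathscr T$ be the set of its children, and return to Step 1.

**Theorem 5.2.** *In the setting of Section 2, run the algorithm either with ω-subdivision or, under (10), with ω-bisection. If it stops, its answer to (DC) is correct. If it does not stop, then $\varepsilon=0$, and the solutions $\boldsymbol\omega$ of the subdivided cones have an accumulation point $\boldsymbol\omega^0\in D$ with $f(\boldsymbol\omega^0)=\alpha$.*

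*Proof.* A point returned in Step 3 lies in $D\setminus C(\alpha)$. At a stop in Step 2, the discarded cones cover $\Lambda$, so $D\subset C(\gamma)$.

If the algorithm does not stop, the subdivided cones form an infinite tree in which every node has finitely many children. By König's lemma, this tree contains an infinite nested sequence (4), and every cone in it satisfies (9). Apply Corollary 4.3 for ω-subdivision, or Lemmas 5.1 and 4.2 for ω-bisection. □

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, if $\varepsilon>0$, the algorithm solves (DC) in finitely many iterations.*

*Proof.* By Theorem 5.2, an infinite run requires $\varepsilon=0$. □

## 6 Concluding remarks

Theorem 4.1 and Corollary 4.3 contain Theorem 4.1 and Corollary 4.4 of [7]. Theorem 5.2 and Corollary 5.3 contain Theorem 5.4 and Corollary 5.5 of [7].

The proof is shorter in three places. First, the perturbation in Lemma 3.2 replaces the dual program, the second linear program and the pseudo-nonsingularity theorem. Second, inequality (8) replaces the construction of a paired subsequence, the bounded convergence principle and the similar-triangles argument. It also gives the full limit and the explicit count. Third, Lemma 5.1 replaces Lemmas 5.1–5.3 of [7], with their auxiliary minimization problem and three-case induction.

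The proof of Theorem 4.1 uses nothing about $f$ beyond the fact that $C$ is a compact convex neighborhood of the origin, and it does not need $M$ to be polyhedral. It does not bound the norms of the cuts $h_k$ themselves, so it leaves aside the question, recalled in [7], of whether Tuy's nonsingularity condition always holds.
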